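\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Bel}{\mathrm{Bel}}
\newcommand{\Pl}{\mathrm{Pl}}
\newcommand{\co}{{\sim}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathrm{E}}
\newenvironment{pf}{\par\smallskip\noindent\textbf{Proof.} }{\par\noindent$\Box\Box\Box$\par\smallskip}

\begin{document}

\title{Belief functions in Deterministic modal Bayesian Logic:\\ weak independence leaves exactly one local conditioning rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dambreville's logic DmBL has a freely nested conditional, and it yields Bayes' rule for probabilities.
This paper determines what it yields for belief functions.
Conditioning rules are assumed to be local: the belief in $B$ given $A$ depends only on the beliefs about the partition $A\cap B$, $A\setminus B$, $\co A$.
A rule is called tenable when every belief function on a finite frame extends to a model of the logic, in such a way that the rule gives the belief of each conditional whose antecedent has positive belief.
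Without an axiom of independence, Dempster's rule is tenable.
With the weak axiom of independence, exactly one rule is tenable: it is not Dempster's, but the rule BCR2 of Smarandache and Dezert.
With symmetric independence, no rule is tenable.
The individual beliefs which still admit a classical rule are also classified, for strictly positive beliefs and extensions, on frames of at least three points.
Under either axiom, Dempster's rule keeps the plausibilities which are powers of a probability, the geometric rule keeps the products of probabilities, and the Fagin--Halpern rule keeps the probabilities.
\end{abstract}

\section{Introduction}
This work starts from the question which opens Dambreville's paper~\cite{D05}.
Bayesian probability and Evidence Theory~\cite{Shafer} are rival treatments of uncertainty, and Dambreville proposed to compare them through their logics.
For the Bayesian side he defined the logic DmBL.
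Its conditional $(\psi|\phi)$ may be nested at will, and it comes with a symmetric relation of logical independence.
In a weaker version, DmBL$_\ast$, the independence is only required to be unchanged when the antecedent is negated.
He proved that every probability extends to DmBL$_\ast$, with Bayes' rule holding for all the conditionals.
The comparison with Evidence Theory was left open.

A difficulty is that Evidence Theory has no agreed counterpart of Bayes' rule.
The classical candidates are Dempster's rule~\cite{Shafer}, the geometric rule~\cite{SZ} and the rule of Fagin and Halpern~\cite{FH}.
Smarandache and Dezert~\cite{SD} list thirty-one rules, named BCR1 to BCR31.
A comparison should therefore not presuppose the rule.
Is there any rule which does for belief functions what Bayes' rule does for probabilities?
If so, does the logic determine it?

Both questions are answered here, for belief functions given on finite frames.
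The only assumption on a rule is that it is \emph{local}, as is any rule which is unaffected by refining the frame.
No continuity, algebraic form or agreement with Bayes' rule is assumed.
A rule is \emph{tenable} in a logic when every belief function extends to a model in which the rule governs the conditionals at every depth, for all antecedents of positive belief.
The answer depends on the axiom of independence.
\begin{itemize}
\item Without this axiom, more than one rule is tenable, including Dempster's.
\item In DmBL$_\ast$, exactly one rule is tenable:
\[
\Bel\bigl((\psi|\phi)\bigr)=\Bel(\phi\rightarrow\psi)-\Bel(\neg\phi)+\Bel(\neg\phi)\,\frac{\Bel(\phi\wedge\psi)}{\Bel(\phi)}\;.
\]
\item In DmBL, no rule is tenable, although the probabilities still extend.
\end{itemize}
The displayed formula is not new: it is BCR2, proposed in~\cite{SD} as one way among others of transferring masses.
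What is new is that it survives unrestricted nesting, and that the logic forces it.

Earlier results of this kind mostly concern probabilities.
Lewis~\cite{Lewis} showed that, trivial cases apart, no conditional satisfies Bayes' rule throughout a class of probabilities closed under conditioning.
Van Fraassen~\cite{vF} showed that a given probability can nevertheless be extended to nested conditionals.
The extension for DmBL$_\ast$ is developed in~\cite{D05,D11}, and the same algebra is used below.
For possibility measures, Flaminio, Godo and Ugolini~\cite{FGU} obtained an extension to Boolean combinations of non nested conditionals, and Flaminio, Godo and Rosella~\cite{FGR} obtained a triviality result.
Within Evidence Theory, rules have been justified by other principles, such as least commitment for Dempster's rule~\cite{KS}.
None of these works asks which rule a logic of nested conditionals imposes on belief functions.

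Section~\ref{S:def} defines the logics and the rules.
Section~\ref{S:con} derives the constraints which come from the independence axioms.
The models are built in section~\ref{S:mod}.
Section~\ref{S:ext} extends the belief functions to these models and proves the main theorem.
It then identifies the strictly positive beliefs for which a classical rule can be kept.
The three longest proofs are in the appendices.

\section{Definition of the logics and of the rules}\label{S:def}
\paragraph{Models.}
The logics are handled through their conditional models \cite[section 4.1]{D05}, in which the modality plays no part.
Let $M$ be a Boolean algebra of events, with bounds $\emptyset,\Omega$ and complement $\co$.
An event is \emph{proper} if it differs from $\emptyset$ and $\Omega$.
Let $M$ carry an operation $(B|A)$ such that $(B|\emptyset)=B$ and, for $A\ne\emptyset$:
\[
B\mapsto(B|A)\ \mbox{is a Boolean morphism},\qquad (A|A)=\Omega\,,\qquad A\cap(B|A)=A\cap B\;.
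\]
Such a structure will be called a \emph{model of} DmBL$_0$; this name is not in~\cite{D05}.
The events logically independent of $A$ form the subalgebra $I(A)=\{X:(X|A)=X\}$.
The structure is a \emph{model of} DmBL$_\ast$, respectively of DmBL, if moreover:
\begin{description}
\item[$\quad\beta6w$.] $I(A)=I(\co A)$ for all $A$; respectively
\item[$\quad\beta6$.] $X\in I(A)$ implies $A\in I(X)$, for all $A,X$.
\end{description}
Since $I(X)$ is closed under complement, $\beta6$ implies $\beta6w$.

\paragraph{First properties.}
Let $A\ne\emptyset$. The definition gives $(B|A)=(A\cap B|A)$ and
\begin{equation}\label{E:mp}
A\cap B\subset(B|A)\subset B\cup\co A\;.
\end{equation}
It follows that $(B|A)$ is the unique $X\in I(A)$ such that $X\cap A=B\cap A$.
So $I(A)$ is isomorphic to the algebra of the events below $A$.
Under $\beta6w$, the algebras below a proper event and below its complement are therefore isomorphic.
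In particular, a model of DmBL$_\ast$ with more than four events has no atom.

\paragraph{Belief functions.}
A \emph{belief function} on $M$ is a map whose restriction to each finite subalgebra has the form $\Bel(A)=\Pr(S\subset A)$, where $S$ is a random non empty event of this subalgebra.
The \emph{masses} on this subalgebra are $m(F)=\Pr(S=F)$.
The \emph{plausibility} is $\Pl(A)=1-\Bel(\co A)$.
Probabilities, which are finitely additive, are the case where $S$ is always an atom.
A belief function is \emph{regular} if $\Bel(A)>0$ for all $A\ne\emptyset$.
A pointwise limit of belief functions is a belief function.
A \emph{frame} is a finite set, with the algebra of all its subsets.

An argument about finitely many events is always carried out with the random set $S$ of a finite subalgebra containing them.
Say that $S$ \emph{straddles} $A$ if it meets both $A$ and $\co A$.
When a proper event $A$ is fixed, write
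\[
q_0=\Bel(A)\,,\qquad q_1=\Bel(\co A)\,,\qquad q_2=1-q_0-q_1\,,
\]
and attach to each event $X$ the numbers
\[
\begin{array}{ll}
x_0=\Bel(X\cap A)\,,\qquad& y_0=\Pr(S\mbox{ straddles }A,\ S\cap A\subset X)\,,\\
x_1=\Bel(X\setminus A)\,,& y_1=\Pr(S\mbox{ straddles }A,\ S\setminus A\subset X)\,,\\
& z=\Pr(S\mbox{ straddles }A,\ S\subset X)\;.
\end{array}
\]
They do not depend on the subalgebra, and
\begin{equation}\label{E:dec}
\Bel(X)=x_0+x_1+z\,,\qquad z\le\min(y_0,y_1)\;.
\end{equation}

\paragraph{Rules.}
A \emph{local conditioning rule}, or simply a \emph{rule}, is any real function $R$ defined on the belief functions of the frame $\{b,c,d\}$ such that $\Bel(\{b,c\})>0$.
A belief function on a model \emph{obeys} $R$ if
\[
\Bel\bigl((B|A)\bigr)=R\bigl(\mbox{restriction of $\Bel$ to the partition }B,\ A\setminus B,\ \co A\bigr)
\]
whenever $\emptyset\subsetneq B\subsetneq A\subsetneq\Omega$ and $\Bel(A)>0$.
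In the cases $B=\emptyset$, $B=A$ and $A=\Omega$, the logic already fixes the value.
Four rules will be named; they are written for $B\subset A$.
\[
\begin{array}{ll}
\mbox{Dempster:}&\bigl(\Bel(B\cup\co A)-\Bel(\co A)\bigr)/\Pl(A)\,,\\[2pt]
\mbox{geometric:}&\Bel(B)/\Bel(A)\,,\\[2pt]
\mbox{Fagin--Halpern:}\quad&\Bel(B)/\bigl(\Bel(B)+\Pl(A\setminus B)\bigr)\,,\\[2pt]
\mbox{BCR2:}&\Bel(B\cup\co A)-\Bel(\co A)+\Bel(\co A)\Bel(B)/\Bel(A)\;.
\end{array}
\]
All four reduce to Bayes' rule on probabilities.
For $X\in I(A)$, the rule BCR2 reads
\begin{equation}\label{E:bcr}
\Bel(X)=\frac{q_0+q_1}{q_0}\,x_0+y_0\;.
\end{equation}

\paragraph{Tenability.}
A rule is \emph{tenable} in one of the three logics if every belief function on every frame extends to a belief function which obeys the rule, on some model of this logic containing the algebra of the frame.
The model may depend on the belief function.

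\paragraph{Discussion.}
Suppose that a method of conditioning gives the same value to $B$ given $A$, whether it is applied to a frame or to a coarsening in which $A$ and $B$ are still events.
Then it is local.
This invariance is natural in a logic, where there is no preferred frame and each new conditional refines the current one.

BCR2 and Dempster's rule both replace a straddling set $S$ by $S\cap A$.
They differ on the mass which contradicts $A$.
Dempster's rule shares it among all the sets which meet $A$, while BCR2 shares it among the sets contained in $A$.
For example, put the mass $1/3$ on each of $\{b\}$, $\{d\}$ and $\{c,d\}$.
The belief in $\{b\}$ given $\{b,c\}$ is $1/2$ for Dempster and for Fagin--Halpern, $1$ for the geometric rule, and $2/3$ for BCR2.

\section{Logical constraints}\label{S:con}
The axiom needed by each result is shown in brackets.

\paragraph{Uniqueness [$\beta6w$].}
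A rule which is tenable in DmBL$_\ast$ is equal to BCR2.

\smallskip\noindent
The proof is in appendix~\ref{A:uni}.
It rests on the fact that $(B|A)\cup(C|\co A)$ is again a conditional with antecedent $A$, so that the rule has to be right about it as well.

\paragraph{The two sides of an antecedent [$\beta6w$].}
Let $\Bel$ obey BCR2, let $q_0,q_1>0$, and let $X\in I(A)$.
Then $y_0=y_1=z$ and $x_0/q_0=x_1/q_1$.

\smallskip\noindent
Interpretation: the evidence says the same thing about a conditional on both sides of its antecedent.
\begin{pf}
Apply (\ref{E:bcr}) to $A$ and to $\co A$, and average the two equations with weights proportional to $q_0$ and $q_1$:
\[
\Bel(X)=x_0+x_1+\frac{q_0y_0+q_1y_1}{q_0+q_1}\;.
\]
By (\ref{E:dec}), this forces $y_0=y_1=z$.
The two equations then give $x_0/q_0=x_1/q_1$.
\end{pf}

\paragraph{Proportionality [$\beta6$].}
Let $\Bel$ obey BCR2, and let $b,c,d$ be a partition of $\Omega$ into events of positive belief.
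Then the masses on this partition satisfy
\begin{equation}\label{E:prop}
\frac{m(b\cup d)}{m(b)}=\frac{m(c\cup d)}{m(c)}\;.
\end{equation}
\begin{pf}
Let $A=b\cup c$ and $X=(b|A)$, so that $\co X=(c|A)$.
Both $X$ and $\co X$ have positive belief, by (\ref{E:mp}).
By $\beta6$, the events $A$ and $\co A$ belong to $I(X)$.
The previous result, with $X$ as antecedent, gives
\[
\frac{\Bel(A'\cap X)}{\Bel(X)}=\frac{\Bel(A'\cap\co X)}{\Bel(\co X)}\qquad\mbox{for }A'\in\{A,\co A\}\;.
\]
By (\ref{E:dec}), the triples $(x_0,x_1,z)$ attached to $X$ and to $\co X$, relative to $A$, are then proportional.
For $X$, one has $x_0=m(b)$ and $z=y_0=m(b\cup d)$.
For $\co X$, one has $x_0=m(c)$ and $z=y_0=m(c\cup d)$.
\end{pf}

\section{Models}\label{S:mod}
Three models are built over a frame $\Omega_0$.
None of them depends on a belief function.

\subsection{Common scheme}
A sequence of frames $\Omega_n$ is constructed, with surjections $\Omega_{n+1}\rightarrow\Omega_n$.
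Each subset of $\Omega_n$ is identified with its preimage.
The algebras $M_n=\mathcal{P}(\Omega_n)$ then increase, and $M$ is their union.

At stage $n$, each proper event $A\in M_n$ carries a partition $\J_A$ of $\Omega_n$, all of whose \emph{blocks} meet $A$.
Unless otherwise stated, $\J_A=\{\Omega\}$ when $A$ first appears.
Each step \emph{treats} one proper event $A$.
It refines $\J_A$ so that every block contains exactly one point of $A$ in the new frame.
The partitions which are not mentioned in a step are pulled back unchanged.
A task list ensures that every proper event of $M$ is treated infinitely often.

Let $I(A)$ be the algebra of the events which are unions of blocks of $\J_A$ at some stage.
The map $X\mapsto X\cap A$ is one-to-one on $I(A)$, because all the blocks meet $A$.
It is onto the events below $A$, because $A$ is treated infinitely often.
Define $(B|A)$ as the element of $I(A)$ whose trace on $A$ is $A\cap B$, and set $(B|\emptyset)=(B|\Omega)=B$.
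This is a model of DmBL$_0$, and the notation $I(A)$ agrees with section~\ref{S:def}.

\subsection{A model for DmBL$_\ast$}\label{S:weak}
This is the construction of \cite[section 4.2]{D05}, in another notation.
It maintains $\J_A=\J_{\co A}$, so that $\beta6w$ holds; the events $A$ and $\co A$ are treated together.
The step is
\[
\Omega_{n+1}=\{(\omega,\omega'):\ \omega,\omega'\mbox{ are in the same block of $\J_A$, and exactly one is in }A\}\;,
\]
with the first coordinate as surjection.
The new blocks of $\J_A=\J_{\co A}$ are the sets $\{(\omega,\omega'),(\omega',\omega)\}$.

\subsection{A model for DmBL}\label{S:sym}
A model of DmBL carrying the probabilities is stated in \cite[section 5.3]{D05}.
It is obtained there by identifying the propositions which always have the same probability, without a check that the connectives respect this identification.
A direct construction is given instead.

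One change is made in section~\ref{S:weak}.
When $A$ is treated, let $X\in M_{n+1}\setminus M_n$ be a union of new blocks.
Call $A$ and $\co A$ the \emph{parents} of $X$, and start with $\J_X=\{A,\co A\}$ instead of $\{\Omega\}$.
This is allowed, since $A$ and $\co A$ both meet $X$ and $\co X$.

\paragraph{Proposition.} The resulting model satisfies $\beta6$.
\begin{pf}
First, a union $Y$ of new blocks which belongs to $M_n$ is a union of old blocks.
Indeed, $\omega\in Y$ is then equivalent to $\omega'\in Y$ for every $(\omega,\omega')\in\Omega_{n+1}$, and these pairs connect each old block.

Now let $X,Y$ be proper, with $Y\in I(X)$.
Consider the first stage at which $Y$ is a union of blocks of $\J_X$.
If $X$ appears at this stage, then $Y$ is a parent of $X$.
Otherwise $X$ has just been treated, $Y$ is a new event by the first remark, and $X$ is a parent of $Y$.
In both cases $X\in I(Y)$.
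The events $\emptyset$ and $\Omega$ are independent of every event in both directions.
\end{pf}

\subsection{A model for DmBL$_0$}\label{S:zero}
Here $A$ and $\co A$ are treated separately. The step is
\[
\Omega_{n+1}=\{(\omega,a)\in\Omega_n\times A:\ \omega,a\mbox{ are in the same block of $\J_A$, and }a=\omega\mbox{ if }\omega\in A\}\;,
\]
with the first coordinate as surjection.
The new blocks of $\J_A$ are the fibres of the second coordinate.

\section{Extension of belief functions}\label{S:ext}
When $A$ is fixed, the \emph{shadow} $\sigma(F)$ of a set $F$ is the set of the blocks of $\J_A$ which meet $F$.

\subsection{Extension over DmBL$_\ast$}\label{S:extweak}
\paragraph{Property.}
Every belief function on $\Omega_0$ extends to a belief function obeying BCR2 on the model of section~\ref{S:weak}.
A regular one has a regular extension.
\begin{pf}
Assume first that the belief function is regular.
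A random non empty set $S$ is constructed on each $\Omega_n$, so that each one projects onto the previous one.
Every singleton keeps a positive mass, and two conditions are maintained for every proper $A\in M_n$:
\begin{enumerate}
\item[(i)] almost surely, if $S$ straddles $A$, then $\sigma(S\cap A)=\sigma(S\setminus A)$;
\item[(ii)] $\sigma(S)$ has the same law given $S\subset A$ as given $S\subset\co A$.
\end{enumerate}
Both are trivial when $\J_A=\{\Omega\}$.

Let $A$ be the treated event, and define a companion $S^\ast$ of $S$.
If $S$ straddles $A$, set $S^\ast=S$.
If $S$ lies on one side of $A$, draw $S^\ast$ from the law of $S$ conditioned to lie on the other side and to have the shadow just observed.
This is possible by (ii).
The new random set is
\[
S'=(S\times S^\ast)\cap\Omega_{n+1}\;.
\]
Each point of $S$ has a point of $S^\ast$ in its block and on the opposite side of $A$; in the straddling case this is (i).
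So $S'$ projects onto $S$.
Hence the new belief function extends the old one, and (i), (ii) persist for the partitions which are pulled back.
The singleton $\{(\omega,\omega')\}$ arises from $S=\{\omega\}$ and $S^\ast=\{\omega'\}$, so it has positive mass.

It remains to check (i) and (ii) for the new partition $\J_A$.
If $S'$ straddles $A$, then $S^\ast=S$, so $S'$ is a union of new blocks. This gives (i).
The law of $(S,S^\ast)$ given $S\subset A$ equals the law of $(S^\ast,S)$ given $S\subset\co A$.
Indeed, both are obtained by drawing a shadow from the common law in (ii), and then drawing independently a set with this shadow on each side of $A$.
The new shadow is unchanged when $S$ and $S^\ast$ are exchanged. This gives (ii).

A regular belief function on $M$ is thus obtained.
Any $X\in I(A)$ is a union of blocks at some stage.
Then (i) gives $z=y_0$, and (ii) gives $x_1=x_0q_1/q_0$.
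So (\ref{E:dec}) becomes (\ref{E:bcr}).

An arbitrary belief function on $\Omega_0$ is a limit of regular ones.
Since $M$ is countable, a subsequence of their extensions converges pointwise.
The formula of BCR2 passes to the limit for each $A$ whose limiting belief is positive.
\end{pf}

\subsection{Extension of probabilities over DmBL}\label{S:extsym}
\paragraph{Property.}
Every probability on $\Omega_0$ extends to a probability $P$ on the model of section~\ref{S:sym}, such that $P\bigl((B|A)\bigr)P(A)=P(A\cap B)$ for all $A,B$.
A regular one has a regular extension.
\begin{pf}
Repeat the previous proof.
If $S$ is always a singleton, then so is $S'$.
Condition (i) is void, and (ii) says that $A$ is probabilistically independent of the partition $\J_A$.
A new event $X$ is therefore independent of its parents.
This is (ii) for $\J_X=\{A,\co A\}$, which is the only additional point to check.
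\end{pf}

\subsection{Extension over DmBL$_0$}\label{S:extzero}
\paragraph{Property.}
Every belief function on $\Omega_0$ extends to the model of section~\ref{S:zero}, so that $\Pl\bigl((B|A)\bigr)\Pl(A)=\Pl(A\cap B)$ for all $A,B$.
The extension thus obeys Dempster's rule.
\begin{pf}
By the same limit argument, it suffices to treat the regular case.
The conditions maintained are now:
\begin{enumerate}
\item[(i$'$)] almost surely, if $S$ meets $A$, then $\sigma(S)=\sigma(S\cap A)$;
\item[(ii$'$)] $\sigma(S)$ is independent of the event that $S$ meets $A$.
\end{enumerate}
Let $A$ be treated.
If $S$ meets $A$, set $S^\ast=S\cap A$.
Otherwise draw a set from the law of $S$ conditioned to meet $A$ and to have the observed shadow, and let $S^\ast$ be its trace on $A$.
By (i$'$), $\sigma(S^\ast)=\sigma(S)$.
By (ii$'$), the law of $S^\ast$ is the same in the two cases.

The set $S'=(S\times S^\ast)\cap\Omega_{n+1}$ has projections $S$ and $S^\ast$, and singletons keep a positive mass.
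Its new shadow is $S^\ast$, which gives (ii$'$).
When $S$ meets $A$, the set $S'$ contains $(a,a)$ for each $a\in S^\ast$, which gives (i$'$).
Finally, (i$'$) and (ii$'$) give $\Pl(X\cap A)=\Pl(X)\Pl(A)$ for each union of blocks $X$.
\end{pf}

\subsection{The tenable rules}
\paragraph{Theorem 1.}
\emph{Among the local conditioning rules:
\begin{enumerate}
\item both Dempster's rule and BCR2 are tenable in DmBL$_0$;
\item BCR2 is tenable in DmBL$_\ast$, and no other rule is;
\item no rule is tenable in DmBL.
\end{enumerate}}
\noindent
Interpretation: weak independence selects the conditioning rule of Evidence Theory, and symmetric independence separates this theory from probability.
\begin{pf}
The first two claims follow from sections~\ref{S:extweak} and~\ref{S:extzero}, and from \emph{uniqueness}.
A rule tenable in DmBL is tenable in DmBL$_\ast$, so it is BCR2.
But the belief function with mass $1/4$ on each of $\{b\}$, $\{c\}$, $\{d\}$, $\{b,d\}$ violates (\ref{E:prop}).
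\end{pf}

\subsection{What remains of the untenable rules}
An untenable rule may still work for particular beliefs.
For Dempster's rule, these are described by a result which does not even require a belief function.

\paragraph{Rigidity of Dempster's rule [$\beta6w$].}
Let $v$ be an increasing function on a model of DmBL$_\ast$, with $v(\emptyset)=0$ and $v(\Omega)=1$.
Assume, for all $A,B$, that
\[
v(A\cup B)+v(A\cap B)\le v(A)+v(B)\qquad\mbox{and}\qquad v\bigl((B|A)\bigr)v(A)=v(A\cap B)\;.
\]
Then either $v=P^\alpha$ for a probability $P$ and some $0<\alpha\le1$, or $v(A\cup B)=\max(v(A),v(B))$ for all $A,B$.

\smallskip\noindent
Interpretation: for a submodular function, the product rule implies the sum rule up to an exponent. Possibility measures are the limiting case.
The proof is in appendix~\ref{A:dem}.

\paragraph{Theorem 2.}
\emph{Let $\Bel_0$ be a regular belief function on a frame $\Omega_0$ with at least three points.
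Say that it admits a rule in a logic if it has a regular extension obeying this rule on some model of this logic.
The letters $\pi,\pi_i$ denote probabilities on $\Omega_0$.
\begin{enumerate}
\item In DmBL$_\ast$, and also in DmBL, $\Bel_0$ admits Dempster's rule if and only if $\Pl_0=\pi^\alpha$ with $0<\alpha\le1$.
\item In each of the three logics, $\Bel_0$ admits the geometric rule if and only if it is a finite pointwise product $\pi_1\cdots\pi_n$.
\item In DmBL$_\ast$, and also in DmBL, $\Bel_0$ admits the Fagin--Halpern rule if and only if it is a probability.
\item In DmBL, $\Bel_0$ admits BCR2 if and only if $\Bel_0(A)=(1-\epsilon)\pi(A)$ for all $A\ne\Omega_0$, with $0\le\epsilon<1$.
\end{enumerate}}
\begin{pf}
\emph{Sufficiency.}
The probabilities $\pi,\pi_i$ are regular, since $\Bel_0$ is.
Extend them to $P,P_i$ on the single model of section~\ref{S:sym}.
The product $P_1\cdots P_n$ is the belief function of a set of $n$ independent points, and it obeys the geometric rule.
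The series $1-(1-t)^\alpha=\sum_{k\ge1}c_kt^k$ has non negative coefficients of sum $1$.
So $P^\alpha$ is the plausibility of the belief function $\sum_kc_kP^k$, which obeys Dempster's rule.
The probability $P$ obeys the Fagin--Halpern rule.
The belief function equal to $(1-\epsilon)P$ except at $\Omega$ obeys BCR2, by direct substitution.
All these extensions are regular.

\emph{Necessity in 1 and 2.}
The plausibility of the extension satisfies the hypotheses of \emph{rigidity}.
The second alternative is excluded, since regularity gives $\Pl(A)<1$ and $\Pl(\co A)<1$ for a proper event $A$.
The geometric rule is treated in appendix~\ref{A:geo}.

\emph{Necessity in 3.}
Let $A$ and $Y\in I(A)$ be proper, and let $t=\Bel(\co Y)\in(0,1)$.
For $A'\in\{A,\co A\}$, the rule gives $t\,\Pl(A'\cap Y)=(1-t)\Bel(A'\setminus Y)$.
Adding these two equations and using (\ref{E:dec}),
\[
\Pl(Y\cap A)+\Pl(Y\setminus A)\le1-t=\Pl(Y)\;.
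\]
So $S$ almost never meets both $Y\cap A$ and $Y\setminus A$.
The model has no atom, hence $I(A)$ contains a partition $Y_1,Y_2,Y_3$ into proper events.
A set which straddles $A$ meets both $Y\cap A$ and $Y\setminus A$ for one of the proper events $Y=Y_i\cup Y_j$.
Therefore $S$ almost never straddles $A$.
Since $A$ is arbitrary, $\Bel$ is a probability.

\emph{Necessity in 4.}
By (\ref{E:prop}), the three unions of two cells in a three-cell partition have masses which vanish together.
Let $\emptyset\subsetneq B\subsetneq A\subsetneq\Omega$ and $X=(B|A)$.
Consider the cells $b=X\cap A$, $c=\co X\cap\co A$ and $d=\co(b\cup c)$, which are non empty by $\beta6w$.
The result on \emph{the two sides of an antecedent} gives $m(b\cup c)\le y_0-z=0$.
Hence $y_0=z\le m(b\cup d)=0$.
Now let $F\subsetneq\Omega_0$ have at least two points, and let $\omega\in F$.
The choice $A=\co\{\omega\}$ and $B=F\setminus\{\omega\}$ shows that $F$ has mass $0$ for $\Bel_0$.
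Only the singletons and $\Omega_0$ can carry mass.
\end{pf}

\section{Conclusion}
The logical comparison proposed in~\cite{D05} has been carried out for belief functions on finite frames and for all local rules.
The weak logic DmBL$_\ast$ is not specific to probability.
It accommodates every such belief function, and in doing so it determines the conditioning rule.
The symmetry of independence is the axiom which probability supports and which Evidence Theory, taken as a whole, does not.

Some questions remain.
Theorem 2 assumes regularity; what are the exceptions without it?
Does BCR2 also extend every supermodular capacity to a supermodular capacity on a model of DmBL$_\ast$?
The construction given here depends on random sets, and does not apply to that case.

\appendix
\section{Proof: uniqueness of the rule}\label{A:uni}
To be proved: a rule $R$ which is tenable in DmBL$_\ast$ is BCR2.

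\paragraph{Notations.}
Fix $q_0>0$ and $q_1,q_2\ge0$ of sum $1$, and consider proper antecedents $A$ with these parameters.
For an event $X$, let $u(X)=(x_0,y_0)$.
Write $e=(q_0,q_2)$ and $|(x,y)|=x+y$.
The restriction of a belief function to the partition $B,A\setminus B,\co A$ is determined by $u=u(B)$ and $u'=u(A\setminus B)$.
These range over all the non negative vectors with $u+u'\le e$.
So $R$ is a function $G(u,u')$, and the aim is to show that it is given by (\ref{E:bcr}).

A \emph{test frame} is a frame $A\cup\{o\}$, where $\{o\}=\co A$ has mass $q_1$.
To give the \emph{weight} $(x,y)$ to a non empty $F\subset A$ is to put the mass $x$ on $F$ and the mass $y$ on $F\cup\{o\}$.
The weights must add up to $e$.
By tenability, the belief function of a test frame has an extension obeying $R$.
Since $(\cdot|A)$ embeds the subsets of $A$ into the model,
\[
\beta(B)=\Bel\bigl((B|A)\bigr)
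\]
is a belief function on the frame $A$.
It equals $G\bigl(u(B),u(A\setminus B)\bigr)$ for $\emptyset\subsetneq B\subsetneq A$.

\subsection{$G$ does not depend on $u'$}
Take $A=\{b,c,d_1,\dots,d_k\}$ with $k\ge2$.
Give the weights $u$, $u'$ and $e-u-u'$ to $\{b\}$, $\{c\}$ and $\{d_1,\dots,d_k\}$.
For each $j$,
\[
G(u,u')-G(u,e-u)=\beta(\{b,d_j\})-\beta(\{b\})\;.
\]
The right side is the sum of the $\beta$-masses of $\{d_j\}$ and $\{b,d_j\}$.
Summing over $j$ shows that the left side lies in $[0,1/k]$.
Since $k$ is arbitrary, it is zero.
From now on, write $G(u)$.

\subsection{The linear part of $G$}
Give weights $u_1,\dots,u_k$, of sum at most $e$, to $k$ singletons, and give the remaining weight to one more singleton.
Then $\beta(J)=G(\sum_{j\in J}u_j)$ for each non empty set $J$ of the first $k$ points.
Hence
\begin{equation}\label{E:sup}
0\le G\le1\,,\qquad G(u+u')\ge G(u)+G(u')\;.
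\end{equation}
In particular $G(0)=0$.
So, in any model and for any belief function obeying $R$,
\begin{equation}\label{E:G}
\Bel(X)=G\bigl(u(X)\bigr)\qquad\mbox{for all }X\in I(A),\ X\ne\Omega\;.
\end{equation}

Let $g_1=\inf_{x>0}G(x,0)/x$ and $g_2=\inf_{y>0}G(0,y)/y$, with $g_2=0$ if $q_2=0$.
Set $L(x,y)=g_1x+g_2y$.
By (\ref{E:sup}), $\lfloor s/x\rfloor G(x,0)\le G(s,0)$ for $0<x\le s\le q_0$.
So $G(x,0)/x$ tends to $g_1$ as $x\rightarrow0$, and likewise on the second axis.

For $x,y>0$, use $\lfloor q_0/x\rfloor$ singletons of weight $(x,0)$ and $\lfloor q_2/y\rfloor$ singletons of weight $(0,y)$.
Each pair made of one point of each kind has $\beta$-mass $G(x,y)-G(x,0)-G(0,y)$.
These masses add up to at most $1$, so each is at most $4xy/(q_0q_2)$.
Altogether,
\begin{equation}\label{E:tan}
G\ge L\quad\mbox{everywhere},\qquad G(u)-L(u)=o(|u|)\quad\mbox{as }u\rightarrow0\;.
\end{equation}

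\subsection{$G$ is linear}
Let $n\ge2$, $A=\{a_1,\dots,a_n\}$ and $\co A=\{a'_1,\dots,a'_n\}$.
Put the masses $q_0/n$, $q_1/n$ and $q_2/n$ on $\{a_i\}$, $\{a'_i\}$ and $\{a_i,a'_i\}$, for each $i$.
In an extension obeying $R$, define the \emph{rows}, \emph{columns} and \emph{crosses}
\[
H_i=(\{a_i\}|A)\,,\qquad V_i=(\{a'_i\}|\co A)\,,\qquad K_i=H_i\cup V_i\;.
\]
The rows form a partition of $\Omega$, and so do the columns.
By $\beta6w$, all these events belong to $I(A)$.
Let $N$ be the event that $S$ is contained in no row.
By (\ref{E:G}) and (\ref{E:tan}),
\[
1-\Pr(N)=\sum_i\Bel(H_i)=nG(e/n)\longrightarrow L(e)\;.
\]
It will be shown that $\Pr(N)\rightarrow0$.

When $S\cap A$ is non empty, it lies below a single $\{a_k\}$, hence in a single row.
So $u(K_i)=\sum_ku(K_i\cap H_k)$.
If $K_i\ne\Omega$, then (\ref{E:G}) and $G\ge L$ give
\begin{equation}\label{E:cross}
\Pr(N,\ S\subset K_i)=\Bel(K_i)-\sum_k\Bel(K_i\cap H_k)\le G\bigl(u(K_i)\bigr)-L\bigl(u(K_i)\bigr)\;.
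\end{equation}
Three distinct crosses have an empty intersection, so $\sum_i|u(K_i)|\le2$.

Let $\epsilon>0$.
Choose $0<\eta<q_0$, independently of $n$, such that $G(u)-L(u)\le\epsilon|u|$ for $|u|\le\eta$.
The $n$ events $S\subset\{a_i,a'_i\}$ are disjoint and have probability $1/n$ each.
By (\ref{E:mp}), the $i$-th one implies $S\subset K_i$.
At most $2/\eta$ indices satisfy $|u(K_i)|>\eta$, and they contribute at most $2/(\eta n)$ to $\Pr(N)$.
The other indices satisfy $K_i\ne\Omega$, and by (\ref{E:cross}) they contribute at most $2\epsilon$.
Therefore $\Pr(N)\rightarrow0$, and $L(e)=1$.

Finally, for every $u$,
\[
1\ge G(e)\ge G(u)+G(e-u)\ge L(u)+L(e-u)=1\;.
\]
So $G=L$.

\subsection{The coefficients}
If $q_2=0$, then $L(e)=1$ already gives (\ref{E:bcr}).
Assume $q_2>0$ and let $\theta=G(0,q_2)$.
Since $L(e)=1$, it suffices to prove $\theta=q_2$.

Take the test frame $A=\{b,c\}$, with weight $(q_0,0)$ on $\{b\}$ and $(0,q_2)$ on $\{c\}$.
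Let $X=(\{c\}|A)$.
Then $\Bel(X)=\theta$ and $\Bel(\co X)=1-\theta$, so $S$ almost never straddles $X$.
If $S\subset A$, then $S\subset\{b\}\subset\co X$.
If $S$ straddles $A$, then it meets $\{c\}\subset X$, and hence $S\subset X$.
For this event $X$, it follows that $y_1=z=q_2$ and
\[
\theta=q_2+x_1\ge q_2\;.
\]
If $q_1=0$, then $x_1=0$ and the proof is complete.

Otherwise, let $\bar G$ be the linear function given by the preceding steps for the parameters $(q_1,q_0,q_2)$, and let $\bar\theta=\bar G(0,q_2)$.
The first inclusion of (\ref{E:mp}), used in a test frame, gives $\bar G(x,0)\ge x$.
Since $X\in I(\co A)$, the rule also computes $\Bel(X)$ from the side of $\co A$:
\[
q_2+x_1=\bar G(x_1,q_2)\ge x_1+\bar\theta\;.
\]
So $\bar\theta\le q_2$.
Exchanging $q_0$ and $q_1$ in this argument gives $\theta\le q_2$.
Thus $\theta=q_2$.
\hfill$\Box\Box\Box$

\section{Proof: rigidity of Dempster's rule}\label{A:dem}
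To be proved: for some $p\in[1,\infty]$ and all disjoint $B,C$, the value $v(B\cup C)$ is the $\ell_p$ norm of $\bigl(v(B),v(C)\bigr)$.
This gives the statement, with $P=v^p$ when $p$ is finite.

The last step below adapts the tensor power argument which characterizes the $\ell_p$ norms in~\cite{AN}.
Invariance under permutations is assumed there. Here a substitute for it has to be derived.

\paragraph{Preliminary remarks.}
Only the following consequence of $\beta6w$ and of the product rule is used; it is obtained with $X=(B|A)$.
\begin{quote}
(H)\quad For $B\subset A$, there is $X$ such that $X\cap A=B$, and $v(X'\cap A')=v(X')v(A')$ for all $X'\in\{X,\co X\}$ and $A'\in\{A,\co A\}$.
\end{quote}
By subadditivity, the events of value $0$ form an ideal, and $v$ and (H) pass to the quotient.
So assume $v(A)>0$ for $A\ne\emptyset$.

For a proper event $Y$, there is a unique $p(Y)\in[1,\infty]$ such that $\bigl(v(Y),v(\co Y)\bigr)$ has $\ell_{p(Y)}$ norm $1$.
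For disjoint non empty $B,C$, property (H) provides a proper event $X$ with
\begin{equation}\label{E:rel}
v(X)=\frac{v(B)}{v(B\cup C)}\,,\qquad v(\co X)=\frac{v(C)}{v(B\cup C)}\;.
\end{equation}
It therefore suffices to show that $p(Y)$ is constant.
Let $\delta=\inf_{U\ne\emptyset}v(U)$.
The claim is clear if there are at most four events, or if $\delta=1$.
These cases are now excluded.

\subsection{There are small events: $\delta=0$}
Suppose $\delta>0$, and let $\lambda>1$.
Let $U$ be proper with $v(U)\le\lambda\delta$, and let $\emptyset\ne B\subset\co U$.
Apply (H) to $B\subset\co U$.
The event $X\cap U$ has the positive value $v(U)v(B)/v(\co U)$, which must be at least $\delta$.
Hence
\begin{equation}\label{E:small}
v(\co U)\le\lambda v(B)\;.
\end{equation}
After shrinking $U$ if necessary, it is a cell of a partition with at least three cells. Take another cell as $B$.
Then $X$ cuts $U$ into two non empty parts $U_1,U_2$.
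Applying (\ref{E:small}) to each part, with the other part as $B$, gives $v(\co U_i)\le\lambda^2\delta$.
By submodularity,
\[
1+\delta\le1+v(\co U)\le v(\co U_1)+v(\co U_2)\le2\lambda^2\delta\;.
\]
Letting $\lambda\rightarrow1$ gives $\delta=1$, which was excluded.

\subsection{Comparison of two events}\label{A:two}
\emph{If $D\ne\emptyset$ and $v(B)\le v(D)/2$, then $v(\co B)\ge v(\co D)$.}

\smallskip
Apply (H) to $B\subset C=B\cup D$.
Then $t=v(X)=v(B)/v(C)\le1/2$.
Write $s=v(\co C)$.
Submodularity for $X$ and $\co C$ gives
\[
v(B\cup\co C)=v(X\cup\co C)\le t+s-ts\le(1+s)/2\;.
\]
Submodularity for $B\cup\co C$ and $\co B$ then gives $v(\co B)\ge(1+s)/2$.
Since $\co D\subset B\cup\co C$, the claim follows.

\subsection{Comparison of two partitions}\label{A:part}
\emph{Let $U_1,\dots,U_N$ and $U'_1,\dots,U'_N$ be partitions of the same event into non empty cells. If $v(U_k)\le\lambda v(U'_k)$ for all $k$, then $\lambda\ge1/2$.}

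\smallskip
Let $s_k=v(U_1\cup\dots\cup U_k)$, and define $s'_k$ likewise.
Since $s_N=s'_N$, it suffices to show that $s_k\le2\lambda s'_k$ for all $k$.
Let $k$ be the first index at which this fails; then $k\ge2$ and
\[
\frac{v(U_k)}{s_k}\le\frac12\,\frac{v(U'_k)}{s'_k}\;.
\]
By (\ref{E:rel}), the two ratios are the values of two events, whose complements have the values $s_{k-1}/s_k$ and $s'_{k-1}/s'_k$.
Section~\ref{A:two} gives $s_{k-1}/s_k\ge s'_{k-1}/s'_k$.
So $s_{k-1}>2\lambda s'_{k-1}$, contrary to the choice of $k$.

\subsection{The exponent is constant}
Suppose $p(Y)<r<r'<p(Y')$, so that
\[
v(Y)^r+v(\co Y)^r<1<v(Y')^{r'}+v(\co Y')^{r'}\;.
\]
For a proper event $V$, apply (H) to $Y\setminus V\subset\co V$.
This cuts $V$ into two parts whose values, divided by $v(V)$, are $v(Y\setminus V)/v(\co V)$ and $v(\co Y\cap\co V)/v(\co V)$.
By subadditivity, these ratios tend to $v(Y)$ and $v(\co Y)$, uniformly as $v(V)\rightarrow0$.
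The same holds for $Y'$.
Since $\delta=0$, there are $U\ne\emptyset$ and $0<c<1$ such that every non empty $V\subset U$ has two cuts, satisfying respectively
\[
v(V_1)^r+v(V_2)^r\le v(V)^r\qquad\mbox{and}\qquad v(V'_1)^{r'}+v(V'_2)^{r'}\ge v(V)^{r'}\;,
\]
in which every part has value at least $c\,v(V)$.

Start from $U$, and cut $N-1$ times a cell of largest value, using cuts of the first kind.
This gives a partition $(U_k)$.
Cuts of the second kind give a partition $(U'_k)$.
By induction, in each partition the smallest value is at least $c$ times the largest.
Moreover $\sum_kv(U_k)^r\le v(U)^r$ and $\sum_kv(U'_k)^{r'}\ge v(U)^{r'}$.
Hence, for all $k$,
\[
v(U_k)\le c^{-1}N^{-1/r}v(U)\,,\qquad v(U'_k)\ge cN^{-1/r'}v(U)\;.
\]
Section~\ref{A:part} gives $c^{-2}N^{1/r'-1/r}\ge1/2$, which is false for large $N$.
\hfill$\Box\Box\Box$

\section{Proof: the geometric rule}\label{A:geo}
To be proved: let a regular belief function obey the geometric rule on a model $M$ of DmBL$_0$, and let $C_1,\dots,C_k$ be a partition of $\Omega$ into $k\ge3$ non empty events.
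Then the restriction of $\Bel$ to this partition is a finite product of probabilities.

\paragraph{Preliminary remarks.}
Replace $M$ by the countable model generated by the $C_j$.
Identify the events with the clopen sets of its Stone space $\Omega$, and fix an increasing sequence of finite subalgebras with union $M$.
By Kolmogorov's extension theorem along this sequence, there is a random non empty closed set $S\subset\Omega$ with $\Pr(S\subset B)=\Bel(B)$ for all $B\in M$.
These probabilities determine its law.

Let $U$ be proper and $X\in I(\co U)$.
The rule says that $S\subset X$ and $S\subset\co U$ are independent.
Hence
\begin{equation}\label{E:geo}
\Pr(S\subset X,\ S\mbox{ meets }U)=\Bel(X)\Pl(U)\;.
\end{equation}

\subsection{$S$ is finite and has no fixed point}
Let $D,D'$ be disjoint proper events.
By (\ref{E:mp}), $(\co D'|\co D)\subset\co D'$, so that
\[
\Bel(\co D\cap\co D')\le\Bel(\co D)\Bel(\co D')\;.
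\]
Equivalently, $S$ meets both $D$ and $D'$ with probability at most $\Pl(D)\Pl(D')$.
For a partition $(D_j)$ of a proper event $U$, iteration gives $\sum_j\Pl(D_j)\le-\log\Bel(\co U)$, which is finite by regularity.
Refine the partition indefinitely and apply monotone convergence.
It follows that $\mu(\cdot)=\E|S\cap\cdot|$ is a finite Borel measure, and that $N_U=|S\cap U|$ satisfies
\begin{equation}\label{E:sec}
\E\bigl[N_U(N_U-1)\bigr]\le\mu(U)^2\;.
\end{equation}

The measure $\mu$ has no point mass.
Indeed, suppose $\Pr(\omega\in S)>0$, with $\omega\in C_1$ say.
Let clopen sets $U\subset C_1$ decrease to $\{\omega\}$, so that $\Pr(\omega\in S\mid S\mbox{ meets }U)\rightarrow1$.
One of the events $X=(C_2|\co U)$ and $\co X$ omits $\omega$.
By (\ref{E:geo}), $\min\bigl(\Bel(X),\Bel(\co X)\bigr)\rightarrow0$.
But $C_2\subset X$ and $C_3\subset\co X$, which contradicts regularity.

\subsection{One independent point can be split off}
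Let $S_\omega$ be the reduced Palm version of $S$ at $\omega$.
It is the random finite set defined, for $\mu$-almost every $\omega$, by the disintegration
\[
\E\sum_{\omega\in S}F(\omega,S\setminus\{\omega\})=\int\E F(\omega,S_\omega)\,\mu(d\omega)\qquad\mbox{for measurable }F\ge0\;.
\]
Write $\beta_\omega(B)=\Pr(S_\omega\subset B)$.
Let $U$ run through the atoms containing $\omega$ in the fixed sequence of subalgebras; then $0<\mu(U)\rightarrow0$.
Apply martingale convergence to the functions $|\beta_\cdot(B)-t|$, for $B\in M$ and rational $t$.
For almost every $\omega$ and for all $B$, it gives
\begin{equation}\label{E:leb}
\frac1{\mu(U)}\int_U|\beta_{\omega'}(B)-\beta_\omega(B)|\,\mu(d\omega')\longrightarrow0\;.
\end{equation}

Fix such a point $\omega$, and let $X=(B|\co U)$.
The events $X$ and $B$ agree outside $U$, so $|\Bel(X)-\Bel(B)|\le\Pl(U)\le\mu(U)$.
When $S\cap U=\{\omega'\}$, the inclusion $S\subset X$ means that $\omega'\in X$ and $S\setminus\{\omega'\}\subset B$.
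The case $N_U\ge2$ is controlled by (\ref{E:sec}).
Therefore $\Pl(U)=\mu(U)+O(\mu(U)^2)$, and
\[
\Pr(S\subset X,\ S\mbox{ meets }U)=\int_{U\cap X}\beta_{\omega'}(B)\,\mu(d\omega')+O(\mu(U)^2)\;.
\]
The maps $B\mapsto\mu\bigl(U\cap(B|\co U)\bigr)/\mu(U)$ are probabilities on $M$.
Along a subsequence they converge to a probability $Q_\omega$, which extends to a Borel probability on $\Omega$.
Divide (\ref{E:geo}) by $\mu(U)$ and use (\ref{E:leb}):
\[
\Bel(B)=Q_\omega(B)\,\beta_\omega(B)\qquad\mbox{for all }B\in M\;.
\]
So $S$ has the law of $\{\xi\}\cup S_\omega$, where $\xi$ has law $Q_\omega$ and is independent of $S_\omega$.
Since $\mu$ has no point mass, neither has $Q_\omega$, and $\xi\notin S_\omega$ almost surely.

\subsection{Conclusion}
It follows that $\E|S|=1+\E|S_\omega|$ for almost every $\omega$.
Integration against $\mu$ gives $(\E|S|)^2=\E\bigl[|S|^2\bigr]$.
So $|S|$ is almost surely equal to a constant $n$.

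Consider the polynomial $W(t)=\E\prod_jt_j^{|S\cap C_j|}$, of degree $n$, and the corresponding polynomials $W_\omega$ of the sets $S_\omega$.
With $\ell_\omega(t)=\sum_jQ_\omega(C_j)t_j$, one has
\[
W=\ell_\omega W_\omega\quad\mbox{for almost every }\omega\,,\qquad\quad\partial_jW=\int_{C_j}W_\omega\,\mu(d\omega)\;.
\]
Suppose that an irreducible factor $\rho$ of $W$, of multiplicity $h$, is proportional to none of these linear forms $\ell_\omega$.
Then $\rho^h$ divides almost every $W_\omega$, and hence every $\partial_jW$.
By the product rule for derivatives, $\rho$ divides every $\partial_j\rho$.
This is impossible for a non constant polynomial.

So $W$ is a constant times a product of $n$ forms $\ell_\omega$, and evaluation at $(1,\dots,1)$ shows that the constant is $1$.
Let $B$ be a union of cells $C_j$, and evaluate at its indicator vector.
This gives $\Bel(B)=Q_{\omega_1}(B)\cdots Q_{\omega_n}(B)$.
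\hfill$\Box\Box\Box$

\end{document}
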